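# Weak locking capacity and private capacity of finite-dimensional quantum channels have the same erasure threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that if a finite-dimensional quantum channel has zero private capacity, and its output is lost to the eavesdropper with any probability $p>0$, then the resulting channel has zero weak locking capacity. Communication is forward only and the pre-shared secret is sublinear; otherwise the codes are arbitrary. Hence, under increasing erasure or depolarizing noise, the two capacities vanish at the same threshold.

Applied to the symmetric channel of Winter [arXiv:1403.6361], this shows that the weak locking capacity is a discontinuous function of the channel. In large dimension, one noiseless qubit per use can raise it from zero to an arbitrarily large value. We also prove that it vanishes for photon number splitting as soon as the eavesdropper gets one photon more than the receiver, and, at finite mean photon number, for the pure loss channel of every transmissivity below $1/2$.

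The proofs rest on an attack in which the eavesdropper applies an approximate recovery map a bounded number of times.

## 1 Introduction

A short key can hide a long message from every measurement on a quantum system, although the system determines the message once the key is known [1]. Because of this locking effect, small accessible information is a much weaker guarantee than composable privacy [2]. Guha *et al.* [3] defined the weak locking capacity $L_W$ as the communication rate attainable under the weaker guarantee, and Winter [4] showed that it can far exceed the private capacity $P$.

His most surprising example is the channel $\mathcal S$ that takes two photons in $\mathrm{Sym}^2(\mathbb C^d)$ and hands one to Bob and one to Eve. By [4, Thm. 13],
$$P(\mathcal S)=0,\qquad L_W(\mathcal S)\ge\tfrac12\log d. \tag{1}$$
Here Bob and Eve are exactly tied. We ask how much noise such a separation can tolerate. Is there a range of noise levels at which private communication has become impossible, but locked communication has not?

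We use the model of [4]. Logarithms are binary, and Hilbert spaces are finite dimensional unless stated otherwise. Alice uses a channel $\mathcal N$, with dilation $A\hookrightarrow B\otimes E$, $n$ times. She also sends Bob a register $K$ of $k$ ideal qubits, which Eve does not see. A code consists of states $\rho_m$ on $KA^n$, $m=1,\dots,N$, and a POVM on $KB^n$ that identifies a uniform message $M$ with error probability at most $\epsilon$. Writing $\sigma_m$ for Eve's states, the code is *$\delta$-weakly-locked* if for each POVM $(Q_j)$ of hers there is a distribution $(\Omega_j)$ with
$$\frac1N\sum_{m,j}\bigl|\operatorname{Tr}\sigma_mQ_j-\Omega_j\bigr|\le\delta. \tag{2}$$
Let $L_W(\mathcal N;\kappa)$ be the supremum of the rates $\frac1n\log N$ attainable with $\epsilon,\delta\to0$ and $\limsup k/n\le\kappa$. The weak locking capacity is $L_W(\mathcal N)=L_W(\mathcal N;0)$, and $L_W(\mathcal N;1)=L_W(\mathcal N\otimes\mathrm{id}_2)$. The private capacity satisfies $P\le L_W$ and is given by [5, 6]
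$$P(\mathcal N)=\sup_n\frac1n\sup\bigl[I(X:B^n)-I(X:E^n)\bigr], \tag{3}$$
where the inner supremum is over finite ensembles on $A^n$.

**Remark 1.** A classical pre-shared key is covered by the definition, since Alice can draw it herself and put it into $K$. Also, $L_W(\mathcal D\circ\mathcal N)\le L_W(\mathcal N)$ for every channel $\mathcal D$. Indeed, Bob can apply $\mathcal D$ himself, and the environment of $\mathcal D\circ\mathcal N$ contains that of $\mathcal N$.

It was shown in [3] that $L_W=0$ for entanglement-breaking channels. In general, $L_W$ is at most the regularization of $\max\,[I(X:B)-I_{\rm acc}(X:E)]$ [3]. That bound stays positive when a little noise is added to $\mathcal S$ (Remark 9), so it does not answer our question. Winter expected locking to remain possible even when Eve receives many photons to Bob's one [4, Sec. 5]. Lupo and Lloyd [7, 8] gave protocols for noisy channels, including a forward protocol for the pure loss channel with transmissivity $\eta>1/3$. That protocol recycles a linear amount of key, assuming that Eve's memory has a finite lifetime. No such assumption is made here.

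We show that there is no such range of noise levels. Let $\mathcal E_p$ be the erasure channel with erasure probability $p$. Our main result (Theorem 8) implies, for every finite-dimensional channel,
$$P(\mathcal N)=0\quad\Longrightarrow\quad L_W(\mathcal E_p\circ\mathcal N)=0\ \text{ for all }p>0. \tag{4}$$

The idea is as follows. Since $P(\mathcal N)=0$, Eve's original system has at least as much Holevo information about the message as Bob's, so the outputs lost to her are redundant. This lets her measure while hardly disturbing her correlations with them. The global state then remains close, site by site, to a legitimate channel output. Bob's system has not been touched, so a second use of $P(\mathcal N)=0$ shows that Eve *still* holds almost all the information. She can therefore measure again and again, and a counting argument shows that her outcomes reveal almost the whole message.

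The tools come from earlier work. We use the universal recovery map of Sutter, Fawzi and Renner [10], which builds on [9]. Recovery maps were iterated by Li and Winter [11] to construct symmetric extensions. Conditioning on a few subsystems to make conditional mutual informations small is familiar from quantum Darwinism [12, 13], and the site-by-site continuity argument is that of Leung and Smith [14].

Section 2 constructs the attack, and Section 3 turns it into a bound on $L_W$. Section 4 derives the equality of thresholds, discontinuity and non-additivity. Section 5 treats photon number splitting and pure loss, and Section 6 concludes. The main quoted results are stated in Appendix A.

## 2 A measurement made of recovery maps

For a cq-state $\rho^{XW}=\sum_xp_x|x\rangle\langle x|\otimes\rho_x$ with $X$ finite, the *accessible equivocation* [4] is
$$S_{\rm acc}(X|W)=\inf H(X|J),$$
where $J$ ranges over the outcomes of POVMs on $W$. Our first lemma says that information which survives repeated measurement is not locked. In this section, separable Hilbert spaces are allowed, provided that the systems occurring have finite entropy.

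**Lemma 2.** *Let $(\mathcal R_x)$ be an instrument on $W$ with $\mathcal R_x(\rho^W)=p_x\rho_x$ for all $x$, and let $\Phi=\sum_x\mathcal R_x$. Then for every integer $t\ge1$,*
$$S_{\rm acc}(X|W)_\rho\le\frac1t\Bigl[S(W)_\rho+\sum_{j=0}^{t-1}H(X|W)_{\Phi^j(\rho)}\Bigr].$$

**Proof.** Put $X_0=X$ and apply the instrument $t-1$ times, with outcomes $X_1,\dots,X_{t-1}$. By the hypothesis, the final state is
$$\Theta=\sum_{x_0,\dots,x_{t-1}}|x_0\dots x_{t-1}\rangle\langle x_0\dots x_{t-1}|\otimes\mathcal R_{x_{t-1}}\cdots\mathcal R_{x_0}(\rho^W).$$
The map $\Phi$ is trace preserving and fixes $\rho^W$. Hence $(X_j,\dots,X_{t-1})$ has the same distribution as $(X_0,\dots,X_{t-1-j})$, and $\Theta^{X_jW}=\Phi^{t-1-j}(\rho^{XW})$.

The first fact and the chain rule give
$$H(X_0\dots X_{t-1})=\sum_{j=0}^{t-1}H(X_0|X_1\dots X_{t-1-j})\ge t\,S_{\rm acc}(X|W)_\rho.$$
On the other hand, the $X_j$ are classical, so by strong subadditivity
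$$\begin{aligned}H(X_0\dots X_{t-1})&=I(X_0\dots X_{t-1}:W)_\Theta+H(X_0\dots X_{t-1}|W)_\Theta\\&\le S(W)_\rho+\sum_jH(X_j|W)_\Theta.\end{aligned}$$
The second fact identifies the last sum with the one in the statement. ∎

To find such an instrument, we divide the environment into two parts. From now on Eve holds $CE$. One should think of $E$ as the part that makes her equal to Bob, and of $C$ as her surplus.

**Definition 3.** Let $V:A\hookrightarrow B\otimes C\otimes E$ be an isometry, $\Pi=VV^\dagger$, and $0<\gamma\le1$. We call $V$ *$\gamma$-linked* if there are projectors $\Pi'$ on $BC$ and $\Pi''$ on $CE$, with $\Pi\le\Pi'$ and $\Pi\le\Pi''$, such that
$$\Pi'(1-\Pi'')\Pi'\ge\gamma\,(\Pi'-\Pi). \tag{5}$$

Thus membership in the range of $V$ can be checked by two tests that overlap only in $C$. We write $\Pi_i$ for $\Pi$ acting on the $i$-th site $B_iC_iE_i$, and $C_U$ for the systems $C_i$ with $i\in U$.

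**Proposition 4.** *Let $V$ be $\gamma$-linked, let $\rho^{XB^nC^nE^n}$ result from applying $V^{\otimes n}$ to a finite ensemble, and let $\beta>0$. Then there are a set $U\subset[n]$ with $|U|\le H(X|E^n)_\rho/\beta$, and cq-states $\omega_0,\omega_1,\dots$ on $XB^nC^nE^n$, such that:*

*(a) $\omega_j^{XB^n}=\rho^{XB^n}$ and $\omega_j^{E^n}=\rho^{E^n}$;*

*(b) $\operatorname{Tr}\omega_j(1-\Pi_i)\le j^2\beta/\gamma$ for all $i\notin U$;*

*(c) for every $t\ge1$,*
$$S_{\rm acc}(X|C^nE^n)_\rho\le\frac1t\Bigl[S(C_UE^n)_\rho+\sum_{j=0}^{t-1}H(X|E^n)_{\omega_j}\Bigr].$$

**Proof.** *1.* Start with $U=\emptyset$. As long as some $i\notin U$ has $I(X:C_i|C_UE^n)_\rho>\beta$, add it to $U$. Each step lowers the nonnegative quantity $H(X|C_UE^n)_\rho$ by more than $\beta$, which gives the bound on $|U|$. For the final set, $W=C_UE^n$ satisfies
$$I(X:C_i|W)_\rho\le\beta\qquad\text{for all }i\notin U. \tag{6}$$

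*2.* Let $\mathcal R:W\to WX$ be the recovery map of Lemma 17 for $\rho^{XW}$. It does not depend on $i$. Since $\mathcal R(\rho^W)=\rho^{XW}$, the instrument $\mathcal R_x=\langle x|\mathcal R(\cdot)|x\rangle$ satisfies the hypothesis of Lemma 2. Put $\Phi=\operatorname{Tr}_X\circ\,\mathcal R$ and $\omega_j=\Phi^j(\rho)$.

Property (a) holds because $\Phi$ acts only on $W$ and fixes $\rho^W$. Property (c) follows from Lemma 2, together with $S_{\rm acc}(X|C^nE^n)\le S_{\rm acc}(X|W)$ and $H(X|W)\le H(X|E^n)$.

*3.* Fix $i\notin U$, and let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. By Lemma 17, eq. (6) and monotonicity of the fidelity,
$$F\bigl(\rho^{WC_i},\Phi(\rho^{WC_i})\bigr)^2\ge2^{-\beta}\ge1-\beta.$$
The purified distance $\sqrt{1-F^2}$ is a metric and contracts under channels [15]. The triangle inequality therefore gives
$$1-F\bigl(\rho^{WC_i},\omega_j^{WC_i}\bigr)^2\le j^2\beta.$$
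The test $\Pi_i''$ acts within $WC_i$, and $\rho$ passes it with certainty. So the last fidelity squared is at most $\operatorname{Tr}\omega_j\Pi_i''$, and $\operatorname{Tr}\omega_j(1-\Pi''_i)\le j^2\beta$.

Finally, $\Phi$ does not act on $B_iC_i$, so $\omega_j$ is still supported on $\Pi_i'$. By eq. (5),
$$\gamma\operatorname{Tr}\omega_j(1-\Pi_i)=\gamma\operatorname{Tr}\omega_j(\Pi_i'-\Pi_i)\le\operatorname{Tr}\omega_j(1-\Pi_i'')\le j^2\beta,$$
which is (b). ∎

## 3 Upper bound on $L_W$ for lossy channels

We first translate the properties of a code into entropies. Throughout,
$$g(x)=(1+x)\log(1+x)-x\log x,$$
which is increasing and concave on $[0,\infty)$, with $g(0)=0$.

**Lemma 5.** *For a code with error probability at most $\epsilon$,*
$$H(M|B^n)\le2k+\epsilon\log N+1,\qquad(1-\epsilon)\log N\le k+S(B^n)+1.$$
*If it is $\delta$-weakly-locked against $C^nE^n$, with $\delta\le2$, then*
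$$S_{\rm acc}(M|C^nE^n)\ge(1-\delta)\log N-2.$$

**Proof.** Fano's inequality gives $H(M|KB^n)\le\epsilon\log N+1$. The first two claims follow from $I(M:K|B^n)\le2k$ and $I(M:KB^n)\le k+S(B^n)$. For the third, apply Lemma 18(i) to the two distributions compared in eq. (2), and use $g(1)=2$. ∎

For $V:A\hookrightarrow BCE$, let $P(V)$ denote the right hand side of eq. (3), with $C^n$ discarded. Every cq-state supported on $\Pi^{\otimes n}$ is the output of an ensemble, and so satisfies
$$H(X|E^n)\le H(X|B^n)+nP(V). \tag{7}$$
We need a version for states that only pass each test $\Pi_i$ with high probability. Put $D=|B||C||E|$ and $f(x)=4x\log D+4g(x)$.

**Lemma 6.** *Let $\omega$ be any cq-state on $XB^nC^nE^n$. Put $\zeta_i=\operatorname{Tr}\omega(1-\Pi_i)$ and $\theta_i=\min\{1,\sqrt{2\zeta_i}\}$. Then*
$$H(X|E^n)_\omega\le H(X|B^n)_\omega+nP(V)+nf\Bigl(\frac1n\sum_i\theta_i\Bigr).$$

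**Proof.** Fix a state $\tau$ supported on $\Pi$, and let $\mathcal T_i$ be the channel
$$\sigma\mapsto\Pi\sigma\Pi+\operatorname{Tr}[(1-\Pi)\sigma]\,\tau$$
on site $i$. For a purification $\psi$ of $\omega$ we have $\langle\psi|\mathcal T_i(\psi)|\psi\rangle\ge(1-\zeta_i)^2$. Hence $\frac12\|\mathcal T_i(\omega)-\omega\|_1\le\theta_i$.

Let $\omega^{(i)}=\mathcal T_1\cdots\mathcal T_i(\omega)$. By contractivity, $\omega^{(i-1)}$ and $\omega^{(i)}$ are within trace distance $\theta_i$. They also have the same marginal outside site $i$. In the identity
$$H(X|E^n)=H(X|E_{\ne i})+S(E_i|XE_{\ne i})-S(E_i|E_{\ne i}),$$
the first term on the right is therefore the same for both states. By Lemma 18(i), the other two change by at most $4\theta_i\log|E|+2g(\theta_i)$ in total.

The same holds with $B$ in place of $E$. So $H(X|E^n)-H(X|B^n)$ changes by at most $f(\theta_i)$ in step $i$. The final state $\omega^{(n)}$ satisfies eq. (7), and the claim follows from the concavity of $f$. ∎

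**Theorem 7.** *Let $V$ be a $\gamma$-linked isometry between finite-dimensional spaces, and $\mathcal N=\operatorname{Tr}_{CE}V(\cdot)V^\dagger$. For $\kappa\ge0$, put $\alpha=P(V)+2\kappa$ and $s=(\alpha/\gamma)^{1/5}$. Then*
$$L_W(\mathcal N;\kappa)\le\alpha+13\,s\log D+4g(3s). \tag{8}$$
*In particular, $P(V)=0$ implies $L_W(\mathcal N)=0$.*

**Proof.** By continuity of the bound, it suffices to prove it for an arbitrary $\alpha>P(V)+2\kappa$ and the corresponding $s>0$. Take a sequence of codes with $\epsilon,\delta\to0$ and $\limsup k/n\le\kappa$. Let $\rho$ be the state of $MB^nC^nE^n$.

Lemma 5 gives $\log N=O(n)$. Together with eq. (7), it then gives, for all large $n$,
$$H(M|E^n)_\rho\le H(M|B^n)_\rho+nP(V)\le n\alpha. \tag{9}$$

Apply Proposition 4 with $\beta=\gamma s^4$ and $t=\lceil1/s\rceil$. Then $|U|\le n\alpha/\beta=ns$. For $j\le t-1<1/s$ and $i\notin U$, property (b) gives $\operatorname{Tr}\omega_j(1-\Pi_i)\le s^2$. The numbers $\theta_i$ of Lemma 6 for $\omega_j$ thus have average at most $s+\sqrt2s\le3s$. By that lemma, property (a) and eq. (9),
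$$H(M|E^n)_{\omega_j}\le n\alpha+nf(3s).$$
Insert this into (c), and use $S(C_UE^n)\le n\log D$ and $1/t\le s$:
$$\frac1nS_{\rm acc}(M|C^nE^n)\le s\log D+\alpha+f(3s). \tag{10}$$
The right hand side is that of eq. (8), and the last claim of Lemma 5 finishes the proof. ∎

Any amount of erasure makes a channel linked, which gives our main result.

**Theorem 8.** *Let $\mathcal N$ be any finite-dimensional channel, with dilation $V_0:A\hookrightarrow B_0\otimes E$, and let $0<p\le1$. Then $L_W(\mathcal E_p\circ\mathcal N;\kappa)$ obeys the bound (8) with*
$$\alpha=P(\mathcal N)+2\kappa,\qquad s=(\alpha/p)^{1/5},\qquad D=(|B_0|+1)^2|E|.$$
*In particular, $P(\mathcal N)=0$ implies $L_W(\mathcal E_p\circ\mathcal N)=0$.*

**Proof.** Let $B=C=B_0\oplus\mathbb C|{\perp}\rangle$. The erasure channel has the dilation
$$T|\phi\rangle=\sqrt{1-p}\,|\phi\rangle^B|{\perp}\rangle^C+\sqrt p\,|{\perp}\rangle^B|\phi\rangle^C,$$
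so $V=TV_0$ is a dilation of $\mathcal E_p\circ\mathcal N$. Data processing on Bob's side gives $P(V)\le P(\mathcal N)$. Choose
$$\Pi'=TT^\dagger\ \text{ on }BC,\qquad\Pi''=V_0V_0^\dagger\oplus\bigl(|{\perp}\rangle\langle{\perp}|\otimes1\bigr)\ \text{ on }CE.$$
Both fix the range of $V$. The projector $1-\Pi''$ annihilates the first branch of $T$, so
$$T^\dagger(1-\Pi'')T=p\,(1-V_0V_0^\dagger).$$
Conjugating with $T$ gives eq. (5), with equality, for $\gamma=p$. Now apply Theorem 7, whose bound is increasing in $\alpha$. ∎

**Remark 9.** Eq. (10) uses only the reliability of the code. So when $P(\mathcal N)=\kappa=0$, Eve can learn all but $o(n)$ bits of any uniform message that Bob can decode.

The upper bound of [3] does not detect this. For $\mathcal E_p\circ\mathcal S$, take the inputs $|\psi\rangle|\psi\rangle$ with $\psi$ uniform over two mutually unbiased bases. The Maassen–Uffink relation [16] gives
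$$I(X:B)-I_{\rm acc}(X:CE)\ge\tfrac12(1-p)\log d-p\log(2d),$$
which is positive for small $p$.

## 4 Thresholds, discontinuity and non-additivity

Erasure and depolarizing noise both replace the output by a fixed state with some probability, so they can be treated together.

**Corollary 10.** *Let $\mathcal N$ be a finite-dimensional channel and $\sigma$ a state on its output space, possibly enlarged by an erasure flag. For $0\le q\le1$, put $\mathcal N_q=(1-q)\mathcal N+q\,\sigma\operatorname{Tr}$, and let $q^*=\inf\{q:P(\mathcal N_q)=0\}$. Then $P(\mathcal N_q)$ and $L_W(\mathcal N_q)$ are both positive for $q<q^*$, and both zero for $q>q^*$.*

*Furthermore, among the channels with given finite input and output dimensions, those with $L_W>0=P$ form a nowhere dense set of Lebesgue measure zero.*

**Proof.** For $q<q^*$, use $L_W\ge P$. For $q>q^*$, pick $q'<q$ with $P(\mathcal N_{q'})=0$, and put $p=(q-q')/(1-q')$. Then $\mathcal N_q$ is obtained from $\mathcal E_p\circ\mathcal N_{q'}$ by replacing the flag with $\sigma$. Theorem 8 and Remark 1 give $L_W(\mathcal N_q)=0$.

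For the second part, eq. (3) shows that $P$ is lower semicontinuous, so $Z=\{P=0\}$ is compact. Let $Z_p$ be $Z$ shrunk by the factor $1-p$ towards a constant channel. We have just seen that $L_W=0$ on $Z_p$, and in particular $Z_p\subset Z$.

Hence $\{L_W>0=P\}$ lies in $Z\setminus Z_p$ for every $p>0$, and the volume of $Z\setminus Z_p$ tends to zero with $p$. Every interior point of $Z$ lies in some $Z_p$. So the set is also contained in the boundary of $Z$, which is nowhere dense. ∎

**Example 11.** The erasure channel $\mathcal E_{1/2}$ is symmetric and has $P=0$. Thus $L_W(\mathcal E_q)=0$ for all $q>1/2$, in every finite dimension.

For Winter's channel, eq. (1) and Corollary 10 give
$$L_W(\mathcal S)\ge\tfrac12\log d,\qquad L_W\bigl((1-q)\mathcal S+q\,\tfrac{1}{d}\operatorname{Tr}\bigr)=0\quad\text{for all }0<q\le1.$$
So $L_W$ is discontinuous, already for channels from a qutrit to a qubit ($d=2$). In contrast, the classical, private and quantum capacities are continuous [14].

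A key of small positive rate repairs the damage. The following is the protocol of [4, Sec. 4], with the error correction information sent privately.

**Proposition 12.** *For $0\le p<1$, every integer $\ell\ge1$ and every $\kappa>1/\ell+p\log d$,*
$$L_W(\mathcal E_p\circ\mathcal S;\kappa)\ge(1-p)^\ell\Bigl(\frac12\log d+\frac1\ell\Bigr).$$

**Proof.** Divide $n=r\ell$ channel uses into $r$ blocks. For each block, Alice draws a uniform label $I$, consisting of a basis bit and $\ell$ letters from $[d]$. She sends each letter as $|\psi\rangle|\psi\rangle$, where $\psi$ is the corresponding vector of the computational or the Fourier basis.

Through the ideal qubits she sends the $r$ basis bits and a hash of the letters, of length $n(p\log d+o(1))$. Bob reads the unerased letters exactly. By the Slepian–Wolf theorem [17], he recovers $I^r$ with vanishing error probability.

The erasure pattern is independent of $I^r$. Give it to Eve, along with the labels of all blocks that contain an erasure. Her quantum systems from those blocks are then in a state known to her. For each of the other $r'$ blocks, she holds one copy of an independent uniform vector from two mutually unbiased bases of $\mathbb C^{d^\ell}$.

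With probability tending to one, $r'\ge((1-p)^\ell-o(1))r$. In that case Lemma 19 shows that, for every measurement, the smooth min-entropy of $I^r$ given her data is at least
$$(1-p)^\ell\,r\Bigl(1+\frac\ell2\log d\Bigr)-o(n).$$

A strong extractor with an $o(n)$-bit seed [18, Sec. 6.2] turns $I^r$ into a string of any smaller rate. This string is within distance $o(1)$ of being uniform and independent of the seed and Eve's data.

To send a uniform message, Alice inverts the extractor, as in the proof of [4, Thm. 10]. She draws the seed, sends it through the ideal qubits, and samples $I^r$ conditioned on the extracted string being the message. This changes the joint distribution by $o(1)$, so both $\epsilon$ and $\delta$ tend to zero. ∎

**Corollary 13.** *Let $d\ge2$ and $\mathcal N=\mathcal E_p\circ\mathcal S$.*

*(i) If $0<p\le1/(2+2\log d)$, then*
$$L_W(\mathcal N)=0,\qquad L_W(\mathcal N\otimes\mathrm{id}_2)\ge\tfrac12\log d.$$

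*(ii) For fixed $d$ and $0<R<\frac12\log d$, the infimum of the $\kappa$ with $L_W(\mathcal N;\kappa)\ge R$ is $\Theta(p)$ as $p\to0$.*

**Proof.** (i) The first claim is Theorem 8. For the second, take $\ell=2$ and $\kappa=1$ in Proposition 12, which is allowed since $p\log d<\frac12$. The rate is at least $\frac12(1-2p)(1+\log d)\ge\frac12\log d$.

(ii) Choose $c>0$ with $\frac12e^{-c}\log d>R$, and $\ell=\lceil c/p\rceil$. Proposition 12 shows that $\kappa=O(p)$ suffices. Conversely, Theorem 8 gives $R\le s^5+13s\log D+4g(3s)$ with $s^5=2\kappa/p$. This bounds $\kappa/p$ away from zero. ∎

Winter asked whether $L_W(\mathcal N)$ always equals the amortized capacity
$$\overline L_W(\mathcal N)=\sup_k\,[L_W(\mathcal N\otimes\mathrm{id}_k)-\log k].$$
Part (i) answers this in the negative: there $L_W=0$, while $\overline L_W\ge\frac12\log d-1$. Part (ii) shows that $\kappa/p$ is the right scaling variable in Theorem 8.

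**Remark 14.** Zhu and Wang [19, Thm. 1] recently found finite-dimensional channels with $P(\mathcal N_1)=P(\mathcal N_2)=0<P(\mathcal N_1\otimes\mathcal N_2)$. Put $\mathcal M_i=\mathcal E_p\circ\mathcal N_i$. By lower semicontinuity, $P(\mathcal M_1\otimes\mathcal M_2)>0$ for small $p>0$. Their result and Theorem 8 therefore give superactivation of the weak locking capacity:
$$L_W(\mathcal M_1)=L_W(\mathcal M_2)=0<L_W(\mathcal M_1\otimes\mathcal M_2).$$

## 5 Photon splitting channels with $L_W=0$

Eve's surplus need not come from erasures. Let $\mathcal S_{a,b}$ be the channel that takes a state in $\mathrm{Sym}^{a+b}(\mathbb C^d)$ and gives $a$ photons to Bob and $b$ to Eve. Thus $\mathcal S=\mathcal S_{1,1}$.

**Theorem 15.** *For all finite $d$ and all $b>a\ge1$, we have $L_W(\mathcal S_{a,b})=0$.*

**Proof.** Let $B$ be Bob's photons, let $E$ be $a$ of Eve's, and let $C$ be her remaining $b-a$. Every output is invariant under exchanging $B$ and $E$, so $P(V)=0$.

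Let $\Pi'$ and $\Pi''$ be the symmetrizers of $BC$ and $CE$. Since $C$ is not empty, the permutations of $BC$ and of $CE$ generate all permutations of the $a+b$ photons. The ranges of $\Pi'$ and $\Pi''$ therefore intersect exactly in that of $\Pi$. So the positive operator $\Pi'(1-\Pi'')\Pi'$ has support $\Pi'-\Pi$. Its smallest nonzero eigenvalue serves as $\gamma$ in eq. (5), and Theorem 7 applies. ∎

The case $a=1$ rules out the positive capacities expected at the end of [4]. The theorem equally covers a thousand photons for Bob against a thousand and one for Eve.

We turn to the pure loss Bosonic channel. For coherent state encodings, $L_W\le P+\log e$ was shown in [3]. Our next result allows arbitrary encodings.

**Theorem 16.** *Let $0<\eta<\frac12$ and $0<\nu<\infty$. Restrict to codes whose average state on $A^n$ has mean photon number at most $n\nu$. Then the weak locking capacity of the pure loss channel of transmissivity $\eta$ is zero.*

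**Proof.** *1.* Take the dilation with three output modes $B,C,E$ that sends the input to the mode
$$u=(\sqrt\eta,\sqrt{1-2\eta},\sqrt\eta)$$
and leaves the modes orthogonal to $u$ in the vacuum. The unit vectors
$$e'=\frac{(\sqrt{1-2\eta},-\sqrt\eta,0)}{\sqrt{1-\eta}},\qquad e''=\frac{(0,-\sqrt\eta,\sqrt{1-2\eta})}{\sqrt{1-\eta}}$$
are orthogonal to $u$ and have inner product $c=\eta/(1-\eta)<1$. Let $\Pi'$ and $\Pi''$ project onto the vacuum of the modes $e'$ and $e''$. They act on $BC$ and $CE$, respectively, and both dominate $\Pi$.

These projectors are the second quantizations of $\pi'=1-e'e'^{\,T}$ and $\pi''=1-e''e''^{\,T}$. If $v$ is a unit vector orthogonal to $u$ and $e'$, then $\pi'\pi''\pi'=uu^T+c^2vv^T$. Second quantization is multiplicative, so with $\hat n_v$ the photon number of mode $v$,
$$\Pi'\Pi''\Pi'=c^{2\hat n_v}\,\Pi'\le\Pi+c^2(\Pi'-\Pi).$$
Thus the dilation is $\gamma$-linked with $\gamma=1-c^2$.

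*2.* Take a sequence of codes with $\epsilon,\delta\to0$ and $k=o(n)$. A mode of mean photon number $x$ has entropy at most $g(x)$. By Lemma 5 and the symmetry between $B$ and $E$,
$$H(M|E^n)_\rho=H(M|B^n)_\rho=o(n).$$
Fix $t\ge1$, $0<\mu<\frac12$ and $\beta>0$, and apply Proposition 4. Then $|U|=o(n)$ and $S(C_UE^n)\le2ng(\nu)$.

By property (a), the modes $B_i$ and $E_i$ have the same mean photon number $\nu_i$ in every $\omega_j$, and $\sum_i\nu_i\le n\nu$. Call $i$ *bad* if $i\in U$ or $\nu_i>\nu/\mu$. For large $n$, at most $2\mu n$ sites are bad.

*3.* Let $\omega=\omega_j$ with $j<t$, and put $Z_i=E_{<i}B_{>i}$. Telescoping gives
$$H(M|E^n)_\omega-H(M|B^n)_\omega=\sum_i\bigl[I(M:B_i|Z_i)_\omega-I(M:E_i|Z_i)_\omega\bigr]. \tag{11}$$
Each term is at most $2g(\nu_i)$. By concavity of $g$, and since $x\mapsto xg(\nu/x)$ is increasing, the bad sites contribute at most $4\mu n\,g(\nu/(2\mu))$.

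For any other site, let $G_i$ swap $B_i$ and $E_i$. Since $G_i\Pi_i=\Pi_i$, property (b) gives, for a purification $\psi$ of $\omega$,
$$\bigl\|G_i|\psi\rangle-|\psi\rangle\bigr\|\le2\bigl\|(1-\Pi_i)|\psi\rangle\bigr\|\le2t\sqrt{\beta/\gamma}.$$
The same number bounds the trace distance between $\omega$ and $G_i\omega G_i$. The $i$-th term of eq. (11) is the difference between the values of $S(B_i|Z_i)-S(B_i|MZ_i)$ in these two states. By Lemma 18(ii), it is at most $2w_{\nu/\mu}(2t\sqrt{\beta/\gamma})$.

Property (a) also gives $H(M|B^n)_\omega=o(n)$. Hence (c) and Lemma 5 yield
$$\limsup_n\frac{\log N}n\le\frac{2g(\nu)}t+4\mu\,g\Bigl(\frac\nu{2\mu}\Bigr)+2w_{\nu/\mu}\bigl(2t\sqrt{\beta/\gamma}\bigr).$$
Let first $\beta\to0$, and then $\mu\to0$ and $t\to\infty$. All three terms vanish. ∎

## 6 Conclusion and open questions

The separations in [4] show that the accessible information criterion can greatly overstate the *rate* of private communication. Our results show that it does not overstate the *tolerable noise*: for forward communication with a sublinear key over a finite-dimensional channel, both criteria give the same erasure and depolarizing thresholds. Along these families, locking without privacy can occur only at the threshold itself. For the pure loss channel at finite mean photon number, locking does not get past 3 dB.

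We do not know whether $L_W$ is continuous at channels with $P>0$. There, private communication can pay for a key of small rate, and Corollary 13(ii) suggests that this absorbs small perturbations. We also have no reason to think that the exponent $1/5$ in Theorem 8 is optimal.

Finally, our attack relies on the legitimate states being characterized by one test per channel use. This structure is lost once Bob measures and replies in public. Whether the two criteria have the same noise threshold under two-way public discussion remains open.

## Appendix A: Recovery, continuity and uncertainty

We state the three quoted results in the forms used above.

**Lemma 17** (Sutter/Fawzi/Renner [10, Thm. 2.1 and Rem. 2.3]). *For every state $\rho^{XW}$ on separable Hilbert spaces there is a channel $\mathcal R:W\to WX$ with $\mathcal R(\rho^W)=\rho^{XW}$, such that every extension $\rho^{XWC}$ satisfies*
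$$F\bigl(\rho^{XWC},\mathcal R(\rho^{WC})\bigr)^2\ge2^{-I(X:C|W)_\rho}.$$

**Lemma 18** (Alicki/Fannes [20]; Winter [21, Lemma 2 and Sec. IV]). *Let $\rho,\sigma$ be states on $YZ$ with $\frac12\|\rho-\sigma\|_1\le\theta\le1$, and put $\Delta=|S(Y|Z)_\rho-S(Y|Z)_\sigma|$.*

*(i) If $Y$ is finite dimensional, then $\Delta\le2\theta\log|Y|+g(\theta)$.*

*(ii) If $Y$ is a single mode with mean photon number at most $x<\infty$ in both states, then $\Delta\le w_x(\theta)$. The function $w_x$ depends only on $x$, and $w_x(\theta)\to0$ as $\theta\to0$.*

**Lemma 19** (Damgård *et al.* [22]; Winter [4, Cor. 9 and Ex. 12]). *Let $I_1,\dots,I_r$ be independent uniform labels of the vectors of two mutually unbiased bases of $\mathbb C^{d'}$. Let $J$ be the outcome of any POVM on the tensor product of the corresponding $r$ states. Then the min-entropy, smoothed to within trace distance $1/r$, satisfies*
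$$H_{\min}^{1/r}(I^r|J)\ge r\bigl(1+\tfrac12\log d'\bigr)-O\bigl(\sqrt{r\log r}\bigr),$$
*with a constant depending only on $d'$.*
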